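\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\Cl}{\mathscr C}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\Large\bf Quantum stochastic linear quadratic control theory:\\ Bismut's problem in finite von Neumann algebras}
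\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study linear quadratic control of quantum stochastic systems in which the control enters the noise. The coefficients and weights are arbitrary bounded adapted processes, acting by left multiplication, in a von Neumann algebra with a faithful normal tracial state. The noise may be a Fermion, free, $q$-Gaussian or classical Brownian motion. We prove that if the cost is uniformly convex, then the noncommutative backward stochastic Riccati equation has a global solution. This solution represents the value function and yields an optimal feedback, possibly unbounded, whose closed-loop system is well posed. Under the standard positivity conditions it is the only nonnegative solution. The assumption on the algebra is sharp: for a von Neumann algebra on a separable Hilbert space, coupled to Fermion noise, all uniformly convex problems are closed-loop solvable if and only if the algebra is finite.

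\medskip
\noindent{\bf 2020 AMS Subject Classification:} 46L53; 47L35; 49N10; 81S25; 93E20.

\noindent{\bf Keywords.} Backward stochastic Riccati equation; Optimal feedback; Fermion Brownian motion; Finite von Neumann algebra.

\section{Introduction}

Feedback design for a linear system with quadratic cost depends on solving a Riccati equation. When the coefficients depend on the past of the noise and the control enters the diffusion, this is a backward stochastic equation of quadratic growth in its martingale part. For classical finite-dimensional systems its solvability is known as Bismut's problem. The present paper treats this problem for quantum noise.

Let $\cM$ be a von Neumann algebra with a faithful normal tracial state $\tau$. Let $(\cM_t)_{0\le t\le T}$ be an increasing family of unital von Neumann subalgebras, with $\cM_T=\cM$ and $\tau$-preserving conditional expectations $E_t$. The norm of $L^p(\cM)$ is $\|\cdot\|_p$, and $\langle x,y\rangle=\tau(x^*y)$. We write $\re a=(a+a^*)/2$. The space $L^r_{\mathbb A}([s,T];L^p(\cM))$ consists of the Bochner $L^r$-functions $f$ with $f(t)\in L^p(\cM_t)$ a.e. Put
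\[
\cU[s,T]:=L^2_{\mathbb A}([s,T];L^2(\cM)),\qquad \cU:=\cU[0,T],\qquad
\cB:=\{f\in\cU;\ \sup\nolimits_t\|f(t)\|_\infty<\infty\}.
\]
A norm without subscript, applied to a process, is that of $\cU[s,T]$ or $\cU[s,T]^d$.

The noise is a row $W=(W_1,\dots,W_d)$ of martingales in $\bigcap_{p<\infty}L^p(\cM)$. Throughout the paper we assume the following for $s<t$ and $a\in\cM_s$.
\begin{description}
\item[(H1)] $\|(W_i(t)-W_i(s))a\|_p\le c_p(t-s)^{1/2}\|a\|_p$ for $2\le p<\infty$.
\item[(H2)] $E_s[(W_i(t)-W_i(s))^*a(W_j(t)-W_j(s))]=(t-s)\Gamma(a)_{ij}$. Here $\Gamma:\cM\to\mathbb M_d(\cM)$ is a fixed positive linear map, bounded for the $L^2$-norms, which maps each $\cM_r$ into $\mathbb M_d(\cM_r)$.
\end{description}
The main example is the Fermion Brownian motion, with its Clifford filtration $(\Cl_t)$ and parity operator $\Upsilon$ \cite{BSW}. There $\cM_t=\cN\bar\otimes\Cl_t$, where $\cN$ is any tracial algebra, and $\Gamma=\mathrm{id}\otimes\Upsilon$. The assumptions also hold for free Brownian motion, with $\Gamma(a)=\tau(a)1$, and for $q$-Brownian motion, $|q|<1$, where $\Gamma$ multiplies the $n$th chaos by $q^n$ \cite{BKS,DM}. For classical Brownian motion they hold with $\cM_t=\cN\bar\otimes L^\infty(\mathcal F_t)$ and $\Gamma=\mathrm{id}$. We assume neither continuity of the filtration nor a martingale representation property.

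The controlled system is
\begin{equation}\label{state}
dx=(Ax+Bu)\,dt+dW\,(Cx+Du)\quad\text{in }[s,T],\qquad x(s)=\eta\in L^2(\cM_s),
\end{equation}
where $u\in\cU[s,T]$, $A,B\in\cB$, and $C,D\in\cB^d$ are columns. The cost functional is
\begin{equation}\label{cost}
\cJ(s,\eta;u)=\int_s^T\big\{\langle x,Mx\rangle+2\re\langle u,Sx\rangle+\langle u,Ru\rangle\big\}dt+\langle x(T),Gx(T)\rangle,
\end{equation}
where $M,S,R\in\cB$, $G\in\cM$, and $M,R,G$ are self-adjoint.

\medskip
\noindent\textbf{Problem (QSLQ).} Given $(s,\eta)$, find a control attaining $V(s,\eta):=\inf_{u\in\cU[s,T]}\cJ(s,\eta;u)$.
\medskip

The problem is \emph{uniformly convex} if, for some $\delta>0$,
\begin{equation}\label{UC}
\cJ(0,0;u)\ge\delta\|u\|^2,\qquad u\in\cU.
\end{equation}
This allows indefinite weights. It holds in particular under the \emph{standard condition}
\begin{equation}\label{standard}
M\ge0,\qquad G\ge0,\qquad S=0,\qquad R\ge\delta.
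\end{equation}

\begin{defn}\label{feedback}
A family of linear, possibly unbounded, operators $\Theta(t)$ in $L^2(\cM_t)$ is an \emph{admissible feedback} if the following holds for every $(s,\eta)$. For each $u\in\cU[s,T]$ the state $x(t)$ lies in the domain of $\Theta(t)$ a.e., and
\[
u\longmapsto v:=u-\Theta x
\]
is a homeomorphism of $\cU[s,T]$ onto itself. The feedback is \emph{optimal} if, in addition, $v=0$ corresponds to an optimal control for every $(s,\eta)$. The problem is \emph{closed-loop solvable} if an optimal feedback exists.
\end{defn}

Admissibility says that the closed-loop system $u=\Theta x+v$ is well posed for every input $v$. It is automatic for strongly measurable $\Theta$ whose operator norm is square integrable in time. That smaller class does not suffice, even for scalar classical systems satisfying \eqref{standard}; see \cite{LWZ}.

For an $L^2$-martingale $N$, define $\Lambda\in\cU^d$ by
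\begin{equation}\label{Lambda}
\Big\langle\int_0^TdW\,g,\ N(T)\Big\rangle=\int_0^T\tau(g^*\Lambda)\,dt,\qquad g\in\cU^d.
\end{equation}
In the Fermion example this means $dN=dW\,\Lambda$. The \emph{quantum Riccati equation} is
\begin{equation}\label{Ric}
\left\{\begin{aligned}
&dP=-F\,dt+dN\quad\text{in }[0,T],\qquad P(T)=G,\\
&F:=A^*P+PA+C^*\Gamma(P)C+C^*\Lambda+\Lambda^*C+M-L^*K^{-1}L,
\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{KL}
L:=B^*P+D^*\Gamma(P)C+D^*\Lambda+S,\qquad K:=R+D^*\Gamma(P)D.
\end{equation}

\begin{defn}
A uniformly bounded family of self-adjoint elements $P(t)\in\cM_t$ with $P(T)=G$ is a \emph{solution} of \eqref{Ric} if $K\ge\delta_0$ a.e.\ for some $\delta_0>0$, and there is an $L^2$-martingale $N$ such that $P(t)=N(t)-\int_0^tF\,dr$ in $L^1(\cM)$ for all $t$.
\end{defn}

By Lemma \ref{semimart} below, $P$ determines $\Lambda$ and $N$. To a solution we attach
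\begin{equation}\label{Theta}
\Theta:=-K^{-1}L\in\cU,
\end{equation}
acting by left multiplication on $\{x\in L^2(\cM_t);\ \Theta(t)x\in L^2(\cM_t)\}$. Our main result is the following.

\begin{thm}\label{main}
Assume {\rm(H1)} and {\rm(H2)}. Problem {\rm(QSLQ)} is uniformly convex if and only if \eqref{Ric} has a solution $P$ for which $\Theta$ is an admissible feedback. In that case the following hold.
\begin{description}
\item[(i)] $\Theta$ is an optimal feedback, $V(s,\eta)=\langle\eta,P(s)\eta\rangle$, and $K\ge\delta$ a.e., with $\delta$ as in \eqref{UC}.
\item[(ii)] $P$ is the only solution with admissible $\Theta$, and every solution $\widetilde P$ satisfies $\widetilde P\le P$. Under \eqref{standard}, $P$ is the only nonnegative solution.
\item[(iii)] The optimal state is $X(t,s)\eta$, where $X(t,s)\in L^2(\cM_t)$ is injective with dense range for all $s\le t$.
\end{description}
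\end{thm}

No smallness, regularity or commutation condition is imposed on the bounded data. To see whether the trace is needed, let $\cN$ be any von Neumann algebra on a separable Hilbert space $\mathfrak h$, and let $W$ be the Fermion Brownian motion. A \emph{problem over $\cN$} is given by \eqref{state} and \eqref{cost}, with states and controls in $\cH_t:=\mathfrak h\otimes L^2(\Cl_t)$ and with bounded, strongly measurable data taking values in $\cN\bar\otimes\Cl_t$. Condition \eqref{UC} and Definition \ref{feedback} apply with $\cH_t$ in place of $L^2(\cM_t)$.

\begin{thm}\label{dichotomy}
For a von Neumann algebra $\cN$ on a separable Hilbert space, the following are equivalent.
\begin{description}
\item[(a)] $\cN$ is finite.
\item[(b)] Every uniformly convex problem over $\cN$ is closed-loop solvable.
\item[(c)] For every uniformly convex problem over $\cN$, the function $t\mapsto V(t,x(t))$ is absolutely continuous along every state process.
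\end{description}
If $\cN$ is not finite, there are a problem with $A=B=C=M=S=0$, $D=R=1$, $G\ge0$, and a vector $\eta\in\cH_0$, for which $V(\cdot,\eta)$ is a nonconstant affine function of the Cantor function.
\end{thm}

Our starting point is the paper of Wang, Wang and Zhao \cite{WWZ}, which follows the maximum principles of \cite{WW}. They formulate Problem (QSLQ) for Fermion noise and state an equivalence between unique closed-loop solvability and solvability of an operator Riccati equation. Such an equivalence leaves open whether either property holds, even under \eqref{standard}. Theorems \ref{main} and \ref{dichotomy} address this question. The Appendix translates them into the setting of \cite{WWZ}.

The classical problem goes back to Bismut \cite{Bis}. It was solved in special cases by Kohlmann and Tang \cite{KT}, and under \eqref{standard} by Tang, first by inverting the optimal flow \cite{T03} and later by dynamic programming \cite{T15}. Sun, Xiong and Yong \cite{SXY} treated uniformly convex costs; see \cite{DWXZ} for jumps. For matrix coefficients and classical noise, the existence statement of Theorem \ref{main} is thus known. Classical systems in Hilbert space are studied in \cite{GT}, without control in the noise, and in \cite{LZ}, where an equivalence theorem is proved. For quantum noise, Accardi and Boukas \cite{AB} studied Riccati equations with the control in the drift only. Control in free probability is developed in \cite{GJNP}, for uncontrolled noise, and in \cite{SW}, which gives a maximum principle and explicit linear examples. We know of no earlier general existence theorem for noncommutative noise with adapted coefficients and controlled diffusion.

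There are three obstacles to the classical proofs.
\begin{itemize}
\item They localize by stopping times and use continuity of sample paths. Here there are no sample paths.
\item The quadratic term $L^*K^{-1}L$ lies only in $L^1$, so a weak limit of approximate equations may acquire an extra positive term. By Theorem \ref{dichotomy}, Hilbert space arguments alone cannot exclude this.
\item The gain $\Theta$ is only square integrable, so the usual existence theory does not apply to the closed-loop system.
\end{itemize}

We start from the value function, as in \cite{T15}. Dynamic programming gives the Riccati equation up to a positive functional $\mu$, which we call the defect. The defect vanishes on the range of the optimal flow $X$. We then study the regularized projection $\eps(\eps+XX^*)^{-1}$ onto the cokernel of $X$. A cancellation under the trace shows that the cokernel keeps dimension zero, and a second estimate on the same process gives $\mu=0$. The idea that invertibility of the flow is decisive comes from \cite{T03}. The contrast in Theorem \ref{dichotomy} parallels that between Arveson's factorization theorem in finite algebras \cite{Arv} and Larson's counterexample in $\mathcal L(\ell^2)$ \cite{Lar}. Our example rests on Davidson's similarity theorem \cite{Dav} and on a conjugation by random signs familiar from matrix paraproducts \cite{Mei}.

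Section \ref{pre} sets up a calculus along partitions. Section \ref{dp} constructs the defect. Section \ref{proofs} proves the two theorems, and the Appendix deals with noise written on the right.

\section{Preliminaries}\label{pre}

We write $\cC$ for constants that do not depend on the partition under discussion. The symbol $O(h^\alpha)$ denotes an element of $L^p$-norm at most $\cC_ph^\alpha$ for every $p<\infty$. We often use the following fact, together with dominated convergence. If $c_n$ is bounded in $\cM$ and $c_n\to c$ in $L^2$, then $c_nz\to cz$ and $zc_n\to zc$ in $L^p$ for every $z\in L^p$, $p<\infty$.

Adapted $\cM$-valued step processes are dense in $L^r_{\mathbb A}([0,T];L^p(\cM))$ for finite $r,p$, as one sees by averaging over the preceding interval of a fine uniform partition. For such processes the stochastic integral is a finite sum. Martingale differences satisfy $\|\sum d_k\|_p^2\le(p-1)\sum\|d_k\|_p^2$ for $2\le p<\infty$ \cite{RX}; see also \cite{PX}. By (H1) and (H2), the integral therefore extends by continuity, and
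\begin{gather}
\Big\|\int_s^tdW\,g\Big\|_p^2\le\cC_p\int_s^t\|g\|_p^2\,dr,\qquad 2\le p<\infty,\label{BG}\\
E_s\Big[\Big(\int_s^tdW\,g\Big)^*a\int_s^tdW\,g\Big]=E_s\int_s^tg^*\Gamma(a)g\,dr,\qquad a\in\cM_s.\label{iso}
\end{gather}
Let $\cI:\cU^d\to L^2(\cM)$ be the bounded map $g\mapsto\int_0^TdW\,g$. Then \eqref{Lambda} reads $\Lambda=\cI^*N(T)$. By \eqref{BG} and Picard iteration, \eqref{state} has a unique continuous adapted solution, and
\begin{equation}\label{apriori}
\sup_{t\in[s,T]}\|x(t)\|_p^2\le\cC_p\Big(\|\eta\|_p^2+\int_s^T\|u\|_p^2\,dt\Big),\qquad2\le p<\infty.
\end{equation}
We call an adapted process with $dx=f\,dt+dW\,g$ \emph{regular} if its initial value and the adapted coefficients $f,g$ are bounded in every $L^p$, $p<\infty$, uniformly in time. By \eqref{apriori}, the state is regular when $\eta\in\cM_s$ and $u\in\cB$.

Let $\cS_s$ be the space of adapted processes $y:[s,T]\to\bigcap_{p<\infty}L^p(\cM)$ such that, uniformly in $t$,
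\[
y(t+h)-y(t)=O(h^{1/2}),\qquad E_t[y(t+h)-y(t)]=O(h).
\]
Let $\cS_s^+$ be the cone of its pointwise nonnegative elements.

\begin{lem}\label{algebra}
$\cS_s$ is a $*$-algebra containing all regular processes on $[s,T]$. If $y\in\cS_s$ and $y\ge\eps>0$, then $y^{-1}\in\cS_s$.
\end{lem}
\begin{proof}
Write $\Delta y=y(t+h)-y(t)$. The claims follow from \eqref{BG}, H\"older's inequality and the identities $\Delta(yz)=(\Delta y)z+y\Delta z+\Delta y\,\Delta z$ and $\Delta(y^{-1})=-y^{-1}(\Delta y)y^{-1}+(y^{-1}\Delta y)^2y(t+h)^{-1}$.
\end{proof}

For a partition $\pi=\{t_k\}$ of $[0,T]$ put $I_k=[t_k,t_{k+1})$, $h_k=t_{k+1}-t_k$, $|\pi|=\max h_k$ and $E_k=E_{t_k}$. For a process $y$ put $y_k=y(t_k)$, $\Delta_ky=y_{k+1}-y_k$ and $y^\pi=\sum_ky_k\chi_{I_k}$. Fix an ultrafilter $\omega$ on the set of partitions which contains every set $\{\pi;\ \pi\supset\pi_0\}$. Along $\omega$ the mesh tends to zero, any given time eventually belongs to $\pi$, and bounded families in a Hilbert space have weak limits.

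In the rest of this section, $P$ is any uniformly bounded family of self-adjoint elements $P(t)\in\cM_t$. Put $\|P\|_\infty=\sup_t\|P(t)\|_\infty$ and
\[
[P]^2:=\sup_\pi\sum_k\|\Delta_kP\|_2^2.
\]
Summing $\tau(P_{k+1}^2)-\tau(P_k^2)=\|\Delta_kP\|_2^2+2\tau(P_kE_k\Delta_kP)$ gives
\begin{equation}\label{energy}
\sum_k\|\Delta_kP\|_2^2\le\|P\|_\infty^2+2\|P\|_\infty\sum_k\|E_k\Delta_kP\|_1.
\end{equation}

Suppose that $[P]<\infty$. Then $P$ has one-sided limits in $L^2$, so it is measurable, and $\|P^\pi-P\|^2\le|\pi|[P]^2$. The elements $m_k=\Delta_kP-E_k\Delta_kP$ are orthogonal, so we may define
\begin{equation}\label{Lpi}
\Lambda^\pi:=\cI^*\sum_km_k,\qquad\Lambda:=\text{weak-}\lim_\omega\Lambda^\pi\in\cU^d.
\end{equation}
Both $m_k$ and the stochastic integrals over $I_k$ lie in $L^2(\cM_{t_{k+1}})\ominus L^2(\cM_{t_k})$. Hence $\chi_{I_k}\Lambda^\pi=\cI^*m_k$. Testing against $\chi_{I_k}ga$ with $a\in\cM_{t_k}$, we get
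\begin{equation}\label{bracket}
E_k\Big[\Big(\int_{I_k}dW\,g\Big)^*\Delta_kP\Big]=E_k\int_{I_k}g^*\Lambda^\pi dt,\qquad\|\chi_{I_k}\Lambda^\pi\|\le\cC\|\Delta_kP\|_2.
\end{equation}

For $y\in\cS_s$ define the linear functional
\[
\nu_s(y):=\lim_\omega\sum_{t_k\ge s}\tau(\Delta_kP\,y_k).
\]
The sum equals $\tau(P(T)y(T))-\tau(P(s)y(s))-\sum\tau(P_kE_k\Delta_ky)-\sum\tau(\Delta_kP\,\Delta_ky)$. So the limit is finite, and
\begin{equation}\label{nu}
|\nu_s(y)|\le\|P\|_\infty\Big(\|y(s)\|_1+\|y(T)\|_1+\lim_\omega\sum_{t_k\ge s}\|E_k\Delta_ky\|_1\Big)+[P]\lim_\omega\Big(\sum_{t_k\ge s}\|\Delta_ky\|_2^2\Big)^{1/2}.
\end{equation}

The next lemma shows that \eqref{Lpi} is consistent with \eqref{Lambda}.

\begin{lem}\label{semimart}
Suppose that $N=P+\int_0^\cdot\Phi\,dt$ is an $L^1$-martingale, where $\Phi\in L^1_{\mathbb A}([0,T];L^1(\cM))$. Then $[P]<\infty$, $N$ is an $L^2$-martingale, and the process $\Lambda$ in \eqref{Lpi} equals $\cI^*N(T)$.
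\end{lem}
\begin{proof}
Since $E_k\Delta_kP=-E_k\int_{I_k}\Phi\,dt$, \eqref{energy} gives $[P]<\infty$. The contractions $\Phi\mapsto\sum_kE_k\int_{I_k}\Phi\,dt$ converge in $L^1$ to $\int_0^T\Phi\,dt$. This is clear for step processes and follows in general by density. Thus $\sum m_k\to N(T)-N(0)$ in $L^1$. These sums are bounded in $L^2$, so the limit lies in $L^2$ and is also the weak limit there. Finally $N(0)=P(0)$ and $\cI^*N(0)=0$.
\end{proof}

\begin{lem}\label{onestep}
Let $[P]<\infty$, and let $dx=f\,dt+dW\,g$ be regular on $[t_k,t_{k+1}]$. Then
\begin{multline}\label{expansion}
E_k[x_{k+1}^*P_{k+1}x_{k+1}]-x_k^*P_kx_k=x_k^*(E_k\Delta_kP)x_k\\
+E_k\int_{I_k}\big\{2\re(f^*P_kx_k+g^*\Lambda^\pi x_k)+g^*\Gamma(P_k)g\big\}dt+r_k,
\end{multline}
where
\begin{equation}\label{rem}
\|r_k\|_{3/2}\le\cC\big(h_k^{3/2}+h_k\|\Delta_kP\|_2\big).
\end{equation}
The constant depends on $x$ only through bounds for $x_k,f,g$ in $L^{12}$. Any remainders satisfying \eqref{rem} have $\sum_k\|r_k\|_{3/2}\le\cC|\pi|^{1/2}$.
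\end{lem}
\begin{proof}
Write $\xi=\Delta_kx=\varphi+\zeta$, where $\varphi=\int_{I_k}f\,dt=O(h_k)$ and $\zeta=\int_{I_k}dW\,g=O(h_k^{1/2})$. Then
\[
x_{k+1}^*P_{k+1}x_{k+1}=x_k^*P_{k+1}x_k+2\re\big(\varphi^*P_kx_k+\zeta^*P_kx_k+\zeta^*(\Delta_kP)x_k\big)+\zeta^*P_k\zeta+r,
\]
with $r=2\re(\varphi^*(\Delta_kP)x_k+\varphi^*P_k\zeta)+\varphi^*P_k\varphi+\xi^*(\Delta_kP)\xi$. By H\"older's inequality $r$ satisfies \eqref{rem}. Apply $E_k$ and use $E_k\zeta=0$, \eqref{iso} and \eqref{bracket}. The last assertion follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Dynamic programming for Problem (QSLQ)}\label{dp}

In this section we show that the value function satisfies the Riccati equation up to a positive defect. For $\theta\in\cU$ put
\[
A^\theta=A+B\theta,\qquad C^\theta=C+D\theta,\qquad M^\theta=M+2\re(\theta^*S)+\theta^*R\theta.
\]
For $P$ as in Section \ref{pre} with $[P]<\infty$, define $\Lambda$ by \eqref{Lpi}, $K$ and $L$ by \eqref{KL}, and
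\begin{equation}\label{Ftheta}
F^\theta=F^\theta(P,\Lambda):=2\re\big((A^\theta)^*P+(C^\theta)^*\Lambda\big)+(C^\theta)^*\Gamma(P)C^\theta+M^\theta
=F^0+2\re(\theta^*L)+\theta^*K\theta.
\end{equation}
If $K$ is uniformly positive, then $F$ and $\Theta$ are defined by \eqref{Ric} and \eqref{Theta}, and
\begin{equation}\label{Fmin}
F^\theta=F+(\theta-\Theta)^*K(\theta-\Theta)\ge F.
\end{equation}

\begin{defn}
Such a process $P$ is a \emph{subsolution} if $P(T)=G$, $K$ is uniformly positive a.e., and
\begin{equation}\label{sub}
\nu_s(y)+\int_s^T\tau(F^\theta y)\,dt\ge0\qquad\text{for all }s\in[0,T],\ \theta\in\cB,\ y\in\cS_s^+.
\end{equation}
\end{defn}

\begin{prop}\label{value}
Assume \eqref{UC}. Every $(s,\eta)$ has a unique optimal control $\bar u$. It is linear in $\eta$, and $\|\bar u\|\le\cC\|\eta\|_2$ uniformly in $s$. Moreover $V(s,\eta)=\langle\eta,P(s)\eta\rangle$, where $P$ is a subsolution with $K\ge\delta$ a.e.
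\end{prop}
\begin{proof}
\textbf{Step 1. The value operator.} Extending controls by zero shows that \eqref{UC} holds at every initial time. By \eqref{apriori}, $\cJ(s,\cdot\,;\cdot)$ is a quadratic form in $(\eta,u)$, bounded uniformly in $s$. This gives the assertions on $\bar u$. It also shows that $V(s,\cdot)$ is the form of a self-adjoint operator on $L^2(\cM_s)$, bounded uniformly in $s$. For a unitary $a\in\cM_s$, the pair $(\eta a,ua)$ has state $xa$ and the same cost as $(\eta,u)$. So this operator commutes with the right action of $\cM_s$, and it is left multiplication by some $P(s)\in\cM_s$. Clearly $P(T)=G$.

Let $\theta\in\cB$, and let $x$ solve $dx=A^\theta x\,dt+dW\,C^\theta x$ on $[t_k,t_{k+1}]$ with $x_k=1$. This process is regular, with bounds independent of the interval. For $\eta\in\cM_{t_k}$, use the control $\theta x\eta$ on $I_k$ and the optimal control afterwards. Its cost is at least $V(t_k,\eta)$. Since $\eta$ is arbitrary,
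\begin{equation}\label{DPP}
P_k\le E_k\Big[x_{k+1}^*P_{k+1}x_{k+1}+\int_{I_k}x^*M^\theta x\,dt\Big].
\end{equation}

\textbf{Step 2. Proof that $[P]<\infty$.} Take $\theta=0$ and $\xi=x_{k+1}-1$. Then $\xi=O(h_k^{1/2})$ and $E_k\xi=O(h_k)$. Inequality \eqref{DPP} reads $E_k\Delta_kP+\beta_k\ge0$, where
\[
\beta_k=E_k\Big[2\re(\xi^*P_k+\xi^*\Delta_kP)+\xi^*P_{k+1}\xi+\int_{I_k}x^*Mx\,dt\Big],\qquad\|\beta_k\|_1\le\cC\big(h_k+h_k^{1/2}\|\Delta_kP\|_2\big).
\]
The $L^1$-norm of a positive element is its trace. Hence $\|E_k\Delta_kP\|_1\le\tau(\Delta_kP)+2\|\beta_k\|_1$. Summing and using \eqref{energy}, we obtain
\[
\sum_k\|\Delta_kP\|_2^2\le\cC+\cC\Big(\sum_k\|\Delta_kP\|_2^2\Big)^{1/2}.
\]
Thus $[P]<\infty$.

\textbf{Step 3. Proof of \eqref{sub}.} Apply Lemma \ref{onestep} in \eqref{DPP}, and replace $x=1+O(h_k^{1/2})$ by $1$ in the integrands. By the bound in \eqref{bracket}, the new errors also satisfy \eqref{rem}. Thus
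\[
E_k\Delta_kP+E_k\int_{I_k}F^\theta(P^\pi,\Lambda^\pi)\,dt+r_k\ge0.
\]
Multiply by $y_k\ge0$, take traces and sum over $t_k\ge s$. Since $y$ is bounded in $L^3$, the remainders disappear in the limit. Since $\theta$ is bounded, $F^\theta(P^\pi,\Lambda^\pi)\to F^\theta(P,\Lambda)$ weakly in $\cU$, while $y^\pi\to y$ strongly. This proves \eqref{sub}.

\textbf{Step 4. Proof that $K\ge\delta$.} In \eqref{sub} take $s=0$, $y=1$ and $\theta=nK_-$, where $K_-$ is the negative part of $K$. Dividing by $n^2$ and letting $n\to\infty$ gives $\int_0^T\tau(K_-^3)\,dt=0$, so $K\ge0$ a.e. For $0<\delta'<\delta$, the problem with $R-\delta'$ in place of $R$ is uniformly convex, and its value operator satisfies $P'\le P$. Hence $K-\delta'\ge R-\delta'+D^*\Gamma(P')D\ge0$ a.e.
\end{proof}

The next two propositions do not use \eqref{UC}.

\begin{prop}\label{defect}
Let $P$ be a subsolution. For each $s$ there is an additive, positively homogeneous, and hence monotone map $\mu_s:\cS_s^+\to[0,\infty)$ with the following properties. If $y\in\cS_s^+$ is uniformly bounded in $\cM$, then
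\begin{equation}\label{mu}
\mu_s(y)=\nu_s(y)+\int_s^T\tau(Fy)\,dt.
\end{equation}
If $\eta\in\cM_s$ and $u\in\cB$, then $\Theta x\in\cU[s,T]$ and
\begin{equation}\label{squaremu}
\cJ(s,\eta;u)=\langle\eta,P(s)\eta\rangle+\|K^{1/2}(u-\Theta x)\|^2+\mu_s(xx^*).
\end{equation}
\end{prop}
\begin{proof}
Put $Q=\Theta^*K\Theta=L^*K^{-1}L$ and $\theta_n=\Theta(1+Q/n)^{-1}$. Since $\theta_n^*K\theta_n=Q(1+Q/n)^{-2}\le n$, we have $\theta_n\in\cB$. By \eqref{Ftheta},
\[
F^{\theta_n}=F^0-Q_n,\qquad Q_n:=Q\big(1-Q^2(n+Q)^{-2}\big).
\]
The $Q_n$ are bounded and increase to $Q$. By \eqref{sub}, for $y\in\cS_s^+$ the numbers $\nu_s(y)+\int_s^T\tau((F^0-Q_n)y)\,dt$ are nonnegative, and they decrease in $n$. Let $\mu_s(y)$ be their limit. Additivity, homogeneity and \eqref{mu} are immediate.

Now let $\eta\in\cM_s$ and $u\in\cB$. Then $xx^*\in\cS_s^+$ by Lemma \ref{algebra}. By the spectral theorem, $\tau(Q_nxx^*)$ increases to $\|K^{1/2}\Theta x\|_2^2\in[0,\infty]$. Since $\mu_s(xx^*)\ge0$, monotone convergence gives $\Theta x\in\cU[s,T]$ and
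\begin{equation}\label{muxx}
\mu_s(xx^*)=\nu_s(xx^*)+\int_s^T\tau(x^*F^0x)\,dt-\|K^{1/2}\Theta x\|^2.
\end{equation}
Take the trace of \eqref{expansion} with $f=Ax+Bu$ and $g=Cx+Du$, and sum over $t_k\ge s$. We may pass to the limit along $\omega$, because $P^\pi\to P$ in $\cU$, $\Lambda^\pi\to\Lambda$ weakly, and $x^\pi\to x$ uniformly in every $L^p$. After adding the running cost we find
\[
\cJ(s,\eta;u)-\langle\eta,P(s)\eta\rangle=\nu_s(xx^*)+\int_s^T\tau\big(x^*F^0x+2\re(u^*Lx)+u^*Ku\big)dt.
\]
Together with \eqref{muxx} and $L=-K\Theta$, this is \eqref{squaremu}.
\end{proof}

\begin{prop}\label{verif}
A process $P$ solves \eqref{Ric} if and only if it is a subsolution with $\mu_s(1)=0$ for all $s$. In that case, for all $\eta\in L^2(\cM_s)$ and $u\in\cU[s,T]$, we have $\Theta x\in\cU[s,T]$ and
\begin{equation}\label{square}
\cJ(s,\eta;u)=\langle\eta,P(s)\eta\rangle+\|K^{1/2}(u-\Theta x)\|^2.
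\end{equation}
\end{prop}
\begin{proof}
Let $P$ be a solution. By Lemma \ref{semimart}, $[P]<\infty$ and the two definitions of $\Lambda$ agree. By \eqref{Fmin}, $E_k\Delta_kP+E_k\int_{I_k}F^\theta dt$ is a positive element of $L^2$ for $\theta\in\cB$. Pairing it with $y_k$ and summing gives \eqref{sub}. Also $\mu_s(1)=\tau(G-P(s)+\int_s^TF\,dt)=0$.

Conversely, let $P$ be a subsolution with $\mu_s(1)=0$ for all $s$. For a constant process $a\in\cM_s$ with $0\le a\le1$, monotonicity gives
\[
0=\mu_s(a)=\tau\Big(\Big(G-P(s)+\int_s^TF\,dt\Big)a\Big).
\]
So $P+\int_0^\cdot F\,dt$ is a martingale, and $P$ is a solution by Lemma \ref{semimart}.

For $y\in\cS_s^+$ and $\lambda>0$ we have $y\le\lambda+y^2/\lambda$, so $\mu_s(y)\le\mu_s(y^2)/\lambda$. Hence $\mu_s=0$, and \eqref{square} holds for bounded $\eta$ and $u$. In general, approximate $(\eta,u)$ by bounded pairs $(\eta^n,u^n)$, with states $x^n$. Applied to differences, \eqref{square} shows that $u^n-\Theta x^n$ is Cauchy in $\cU[s,T]$. By \eqref{apriori} it converges to $u-\Theta x$ in $L^1([s,T];L^1(\cM))$. The identity follows.
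\end{proof}

\section{The main results}\label{proofs}

It remains to remove the defect. The tool is the following estimate for the regularized projection onto the cokernel of a process. Its constants do not depend on $\eps$.

\begin{lem}\label{coker}
Let $dx=f\,dt+dW\,g$ be regular on $[s,T]$, and let $\eps>0$. Put
\[
q=\eps(\eps+xx^*)^{-1},\qquad\kappa=(\eps+x^*x)^{-1/2},\qquad\cE(c)=\int_s^T\tau\big(\kappa g^*\Gamma(c)g\kappa\big)dt\quad(0\le c\in\cB).
\]
Then $q\in\cS_s^+$, and for every $t\in[s,T]$,
\begin{equation}\label{rank}
\tau(q(t))\le\tau(q(s))+2\|f\kappa\|\Big(\int_s^T\tau(q-q^2)\,dr\Big)^{1/2}+3\cE(1)^{1/2}\cE(q-q^2)^{1/2}.
\end{equation}
Moreover, if $P$ is as in Section \ref{pre} and $[P]<\infty$, then
\begin{equation}\label{nuq}
|\nu_s(q)|\le\|P\|_\infty\Big\{\tau(q(s))+\tau(q(T))+2\|f\kappa\|\,\|q\|+4\cE(1)^{1/2}\cE(q)^{1/2}\Big\}+2[P]\,\cE(q)^{1/2}.
\end{equation}
\end{lem}
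\begin{proof}
By Lemma \ref{algebra}, $q$ and $\kappa^2$ belong to $\cS_s$. The process $b=x\kappa$ consists of contractions, and $q=1-bb^*$. Fix an interval $I_k$ and evaluate $x,q,\kappa,b$ at $t_k$. Put $\xi=\Delta_kx$, $w=w_k=\xi\kappa$ and $\varrho=\eps+xx^*$. Then $\Delta_k\varrho=\xi x^*+x\xi^*+\xi\xi^*$, and the resolvent identity gives
\[
\Delta_kq=-\eps\varrho^{-1}(\xi x^*+x\xi^*+\xi\xi^*)\varrho^{-1}+\eps\varrho^{-1}(\xi x^*+x\xi^*)\varrho^{-1}(\xi x^*+x\xi^*)\varrho^{-1}+O(h_k^{3/2}).
\]
The remainder depends on $\eps$ and $x$, which are fixed. We have $\xi x^*\varrho^{-1}=wb^*$ and $x^*\varrho^{-1}x=1-\eps\kappa^2$. On substituting these, the two terms $\pm\eps^{-1}q\xi\xi^*q$ cancel, and
\begin{equation}\label{dq}
\Delta_kq=-2\re(qwb^*)+2\re(qwb^*wb^*)+bw^*qwb^*-qww^*q+O(h_k^{3/2}).
\end{equation}
By \eqref{iso} and the continuity of $q$ and $\kappa^2$,
\begin{equation}\label{qv}
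\sum_{t_k\ge s}\tau(w_k^*c_kw_k)\to\cE(c)\quad\text{for }c=1,\ q,\ q-q^2,\qquad\|f\kappa^\pi\|\to\|f\kappa\|.
\end{equation}
Note also that $E_kw_k=E_k\int_{I_k}f\kappa_k\,dt$.

To prove \eqref{rank}, take the trace of \eqref{dq}. Since $qbb^*q=q^2(1-q)\le q-q^2$,
\begin{align*}
|\tau(qwb^*)|&=|\tau(b^*q\,E_kw)|\le\tau(q-q^2)^{1/2}\int_{I_k}\|f\kappa_k\|_2\,dt,\\
|\tau(qwb^*wb^*)|&\le\|b^*qw\|_2\|w\|_2\le\tau\big(w^*(q-q^2)w\big)^{1/2}\|w\|_2.
\end{align*}
The two remaining terms nearly cancel, because $\tau$ is a trace:
\[
\tau(bw^*qwb^*)-\tau(qww^*q)\le\tau(w^*qw)-\tau(w^*q^2w)=\tau\big(w^*(q-q^2)w\big).
\]
Sum over $s\le t_k<t$, and use the Cauchy--Schwarz inequality, \eqref{qv} and $\cE(q-q^2)\le\cE(1)$. This gives \eqref{rank}.

Next, $\|qw\|_2^2\le\tau(w^*qw)$. So \eqref{dq} yields
\begin{align*}
\|\Delta_kq\|_2&\le2\tau(w^*qw)^{1/2}+\cC h_k,\\
\|E_k\Delta_kq\|_1&\le2\|q_k\|_2\int_{I_k}\|f\kappa_k\|_2\,dt+2\tau(w^*qw)^{1/2}\|w\|_2+2\tau(w^*qw)+\cC h_k^{3/2}.
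\end{align*}
Inserting these bounds in \eqref{nu} and using \eqref{qv} gives \eqref{nuq}.
\end{proof}

\subsection{Proof of the Existence in Theorem \ref{main}}

Assume \eqref{UC}, and let $P$ be the subsolution of Proposition \ref{value}. We prove that $P$ is a solution with admissible $\Theta$, and that (i) and (iii) hold.

\begin{proof}
\textbf{Step 1. Approximation of the optimal flow.} Fix $s$. Let $\bar u$ be the optimal control for $(s,1)$, and let $X=X(\cdot,s)$ be its state. Choose $u^n\in\cB$ with $u^n\to\bar u$ in $\cU[s,T]$, and let $x^n$ be the states starting from $1$. Then $x^n\to X$ uniformly in $L^2$, and $\cJ(s,1;u^n)\to V(s,1)$. By \eqref{squaremu},
\begin{equation}\label{minseq}
v^n:=u^n-\Theta x^n\to0\quad\text{in }\cU[s,T],\qquad\mu_s\big(x^n(x^n)^*\big)\to0.
\end{equation}
Fix $\eps>0$, and mark by a superscript $n$ the objects of Lemma \ref{coker} attached to $x^n$. Put $q_\eps=\eps(\eps+XX^*)^{-1}$. By the resolvent identity,
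\[
\|q^n(t)-q_\eps(t)\|_1\le\eps^{-1}\|x^n(t)x^n(t)^*-X(t)X(t)^*\|_1\to0.
\]
As these operators are contractions, $q^n(t)\to q_\eps(t)$ in $L^2$ for every $t$. Moreover
\[
f^n\kappa^n=A^\Theta x^n\kappa^n+Bv^n\kappa^n,\qquad g^n\kappa^n=C^\Theta x^n\kappa^n+Dv^n\kappa^n,
\]
where $\|x^n\kappa^n\|_\infty\le1$ and $\|\kappa^n\|_\infty\le\eps^{-1/2}$. Define
\[
\widehat\cE(c):=\int_s^T\tau\big((C^\Theta)^*\Gamma(c)C^\Theta\big)dt.
\]
Since $C^\Theta\in\cU^d$, the functional $\widehat\cE$ is continuous along uniformly bounded sequences that converge pointwise in $L^2$. For $0\le c\le1$ we have $\cE^n(c)^{1/2}\le\widehat\cE(c)^{1/2}+\cC\eps^{-1/2}\|v^n\|$. Therefore
\begin{equation}\label{limsup}
\limsup_n\|f^n\kappa^n\|\le\|A^\Theta\|,\qquad\limsup_n\cE^n(\psi(q^n))\le\widehat\cE(\psi(q_\eps))\quad\text{for }\psi(z)=1,\ z,\ z-z^2.
\end{equation}

\textbf{Step 2. The optimal flow is invertible.} Let $n\to\infty$ in \eqref{rank}. Since $q^n(s)=\eps/(1+\eps)$, we get
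\[
\tau(q_\eps(t))\le\eps+2\|A^\Theta\|\Big(\int_s^T\tau(q_\eps-q_\eps^2)\,dr\Big)^{1/2}+3\widehat\cE(1)^{1/2}\widehat\cE(q_\eps-q_\eps^2)^{1/2}.
\]
As $\eps\downarrow0$, $q_\eps(r)$ decreases to the projection onto $\ker X(r)^*$. Hence $q_\eps(r)-q_\eps(r)^2\to0$ in $L^2$ for every $r$, and the right side tends to zero. Thus
\begin{equation}\label{qzero}
\lim_{\eps\downarrow0}\|q_\eps(t)\|_2=0,\qquad t\in[s,T],
\end{equation}
and $\ker X(t)^*=0$. The left and right supports of $X(t)$ have the same trace, so $\ker X(t)=0$ as well.

By the invariance used in Proposition \ref{value}, the optimal state from a unitary $\eta\in\cM_s$ is $X\eta$. Linearity and continuity extend this to all $\eta\in L^2(\cM_s)$. This proves (iii).

\textbf{Step 3. The defect vanishes.} We have $1\le\eps^{-1}x^n(x^n)^*+q^n$. By monotonicity and \eqref{mu},
\[
\mu_s(1)\le\eps^{-1}\mu_s\big(x^n(x^n)^*\big)+\nu_s(q^n)+\int_s^T\tau(Fq^n)\,dt.
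\]
Let $n\to\infty$, and use \eqref{minseq}, \eqref{nuq} and \eqref{limsup}. With $\cC$ independent of $\eps$, this gives
\[
\mu_s(1)\le\cC\Big(\eps+\tau(q_\eps(T))+\|q_\eps\|+\widehat\cE(q_\eps)^{1/2}\Big)+\int_s^T\tau(Fq_\eps)\,dt.
\]
By \eqref{qzero} the right side tends to zero with $\eps$. So $\mu_s(1)=0$ for all $s$, and $P$ solves \eqref{Ric} by Proposition \ref{verif}. Since $V(s,\eta)=\langle\eta,P(s)\eta\rangle$, identity \eqref{square} shows that a control is optimal exactly when $u=\Theta x$.

\textbf{Step 4. The feedback is admissible.} Let $\mathcal Tu=u-\Theta x$, where $x$ is the state with $x(s)=0$. By \eqref{square}, $\|K^{1/2}\mathcal Tu\|^2=\cJ(s,0;u)$. So $\mathcal T$ is bounded and bounded below on $\cU[s,T]$, and its range is closed.

Let $v\in\cU[s,T]$, and take a partition containing $s$. Define a control $u^{(k)}$ to be zero before $t_k$, equal to $v$ on $I_k$, and optimal from time $t_{k+1}$ on. Let $x^{(k)}$ be its state. By \eqref{apriori}, Proposition \ref{value} and Step 3,
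\[
\mathcal Tu^{(k)}=\chi_{I_k}\big(v-\Theta x^{(k)}\big),\qquad\|u^{(k)}\|+\sup_t\|x^{(k)}(t)\|_2\le\cC\|\chi_{I_k}v\|.
\]
The processes $\mathcal Tu^{(k)}$ have disjoint supports. Hence their sum $v_\pi$, which lies in the range of $\mathcal T$, satisfies $\|v_\pi\|\le\cC\|v\|$. On the other hand,
\[
\int_s^T\|v_\pi-v\|_1\,dt\le\cC\max_k\|\chi_{I_k}v\|\int_s^T\|\Theta\|_2\,dt\to0\qquad\text{as }|\pi|\to0.
\]
Thus $v_\pi\to v$ weakly in $\cU[s,T]$, and $v$ belongs to the range of $\mathcal T$. So $\mathcal T$ is an isomorphism. For general $\eta$, with optimal control $\bar u$, the map in Definition \ref{feedback} is $u\mapsto\mathcal T(u-\bar u)$. Hence $\Theta$ is admissible and optimal, and (i) holds.
\end{proof}

\subsection{Proof of the Converse and the Uniqueness in Theorem \ref{main}}

\begin{proof}
\textbf{Step 1. Consequences of \eqref{square}.} Let $\widetilde P$ be any solution, and mark the associated objects by a tilde. By \eqref{square}, $\langle\eta,\widetilde P(s)\eta\rangle\le V(s,\eta)$. If $\widetilde\Theta$ is admissible, the control with $v=0$ gives equality. In that case the linear map $v\mapsto u$ for the initial pair $(0,0)$ is bounded, so \eqref{square} also gives \eqref{UC}. This proves the converse and the first assertion of (ii).

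Now assume \eqref{standard}, so that the value operator $P$ is nonnegative. Let $\widetilde P\ge0$ be a solution. We must show $\widetilde P\ge P$.

\textbf{Step 2. A family of barriers.} Put $\theta=\widetilde\Theta$, and let $\mathcal A(\Pi,\lambda)=F^\theta(\Pi,\lambda)-M^\theta$, which is real linear in $(\Pi,\lambda)$. Choose $\beta>0$ with $\mathcal A(1,0)\le\beta(1+\theta^*\theta)$, and put $\phi(t)=\delta e^{-\beta t}/(2\beta)$. For $c>0$ let
\[
\Pi=\Pi_c:=\widetilde P-P+c(\widetilde P+\phi),\qquad\Phi:=(1+c)\widetilde F-F+c\beta\phi,\qquad\lambda:=(1+c)\widetilde\Lambda-\Lambda.
\]
Then $\Pi+\int_0^\cdot\Phi\,dt$ is a martingale. By Lemma \ref{semimart}, $[\Pi]<\infty$, and $\lambda$ is the weak limit of the processes $\lambda^\pi$ attached to $\Pi$ by \eqref{Lpi}. By \eqref{Fmin}, $\widetilde F=F^\theta(\widetilde P,\widetilde\Lambda)$ and $F\le F^\theta(P,\Lambda)$. Also $M^\theta\ge\delta\theta^*\theta$ and $\beta\phi\ge\phi\,\mathcal A(1,0)-\frac\delta2\theta^*\theta$. Hence
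\begin{equation}\label{super}
\Phi\ge\mathcal A(\Pi,\lambda)+\tfrac{c\delta}2\,\theta^*\theta,\qquad\Pi(T)\ge c\phi(T).
\end{equation}

\textbf{Step 3. A bound for the inverse.} Suppose that $\Pi$ is uniformly positive, and put $Z=\Pi^{-1}$. Then $[Z]<\infty$. For $g\in\cB^d$ let $x=(1+\int_{t_k}^\cdot dW\,g)Z_k$. Expanding $(x_{k+1}-Z_{k+1})^*\Pi_{k+1}(x_{k+1}-Z_{k+1})\ge0$ gives
\[
E_kZ_{k+1}\ge2Z_k-E_k[x_{k+1}^*\Pi_{k+1}x_{k+1}].
\]
By Lemma \ref{onestep}, applied to $\Pi$, this becomes
\[
E_k\Delta_kZ\ge E_k\int_{I_k}Z_k\big\{\Phi-2\re(g^*\lambda^\pi)-g^*\Gamma(\Pi_k)g\big\}Z_k\,dr-r_k.
\]
Pair with a positive element of $\cM_t$, sum over $t_k\ge t$ and pass to the limit. This is legitimate because $Z^\pi\to Z$ and $\Pi^\pi\to\Pi$ in $\cU$ with uniform operator bounds, and $\lambda^\pi\to\lambda$ weakly. We obtain
\begin{equation}\label{Zineq}
Z(t)\le E_t\Big[Z(T)-\int_t^TZ\big\{\Phi-2\re(g^*\lambda)-g^*\Gamma(\Pi)g\big\}Z\,dr\Big].
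\end{equation}
By density this holds for all $g\in\cU^d$. Take $g=C^\theta$. By \eqref{super}, the integrand in \eqref{Zineq} is then at least
\[
2\re(AZ)+2\re(B\theta Z)+\tfrac{c\delta}2(\theta Z)^*(\theta Z)\ge-2\|A\|_\infty\|Z(r)\|_\infty-\tfrac2{c\delta}\|B\|_\infty^2.
\]
Since $Z\ge0$ and $Z(T)\le1/(c\phi(T))$, Gronwall's inequality gives $\|Z\|_\infty\le\cC_0/c$. The constant $\cC_0$ depends neither on $c$ nor on the assumed lower bound for $\Pi$.

\textbf{Step 4. Conclusion.} We have shown that $\Pi_c\ge c/\cC_0$ whenever $\Pi_c$ is uniformly positive. Choose $\rho\in(0,1)$ with $(1-\rho)\|\widetilde P+\phi\|_\infty<1/\cC_0$. Then uniform positivity of $\Pi_c$ implies that of $\Pi_{\rho c}$. Since $\widetilde P\ge0$, the process $\Pi_c$ is uniformly positive for large $c$. Hence $\Pi_{\rho^nc}\ge0$ for all $n$, and letting $n\to\infty$ gives $\widetilde P\ge P$.
\end{proof}

\subsection{Proof of Theorem \ref{dichotomy}}

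A \emph{nest} is a chain of closed subspaces of a Hilbert space which contains $0$ and the whole space and is closed under intersections and closed spans. We use Davidson's similarity theorem in the following form.

\begin{lem}[\cite{Dav}]\label{davidson}
Let $\cK\mapsto\cK'$ be an order isomorphism between nests in separable Hilbert spaces, such that $\dim(\cK_2\ominus\cK_1)=\dim(\cK_2'\ominus\cK_1')$ whenever $\cK_1\subset\cK_2$. Then there is a bounded invertible operator $Y$ with $Y\cK=\cK'$ for all $\cK$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
\textbf{Step 1. (a) implies (b).} A finite algebra on a separable space has a faithful normal tracial state. Put $\cM_t=\cN\bar\otimes\Cl_t$. As a left $\cN$-module, $L^2(\cN)$ embeds in a countable multiple of $\mathfrak h$. So the data of a uniformly convex problem over $\cN$ define a uniformly convex problem in $L^2(\cM)$, to which Theorem \ref{main} applies.

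Conversely, $\mathfrak h\cong\bigoplus_iL^2(\cN)e_i$ for countably many projections $e_i\in\cN$, so $\cH_t\cong\bigoplus_iL^2(\cM_t)e_i$. The bounded maps $(\eta,u)\mapsto u-\Theta x$ and $\mathcal T^{-1}$ commute with right multiplication by $e_i\in\cM_0$, and \eqref{square} holds on each summand. Hence $\bigoplus_i\Theta(t)$, on its maximal domain, is an optimal feedback.

\textbf{Step 2. (b) implies (c).} Let $\Theta$ be an optimal feedback. Let $x$ be the state of a control $u$, and put $v=u-\Theta x$. Fix $r<t$. Let $\bar u$ be the optimal control for $(r,x(r))$, and let $u'$ equal $u$ on $[r,t]$ and be optimal afterwards. Then $u'-\bar u$, extended by zero, is the control that corresponds to the input $\chi_{[r,t]}v$ and the initial pair $(0,0)$. By optimality of $\bar u$ and admissibility,
\[
0\le\cJ(r,x(r);u')-V(r,x(r))=\cJ(r,0;u'-\bar u)\le\cC\|\chi_{[r,t]}v\|^2.
\]
The difference $\cJ(r,x(r);u')-V(r,x(r))$ equals $V(t,x(t))-V(r,x(r))$ plus the running cost of $(x,u)$ over $[r,t]$. This proves (c).

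\textbf{Step 3. A weight in an infinite algebra.} Suppose that $\cN$ is not finite. It contains a nonunitary isometry $a$, and the elements $a^i(1-aa^*)(a^*)^j$, $i,j\ge0$, are matrix units. They generate a copy of $\mathcal L(\ell^2)$, which acts on a subspace of $\mathfrak h$ as a multiple of the identity representation. We choose $G$ in the tensor product of this copy with $\Cl_T$, and take the other data scalar. The problem then splits as an orthogonal sum. It therefore suffices to treat $\cN=\mathcal L(\mathfrak h)$, where $\mathfrak h$ has an orthonormal basis $e_0,e_1,e_2,\dots$.

Let $\mathfrak C\subset[0,T]$ be the Cantor set, with Cantor function $\mathfrak c$ and complementary intervals $(a_j,b_j)$, $j\ge1$. For $t\in\mathfrak C$ put
\[
\cK_t=\overline{\operatorname{span}}\{e_j;\ j\ge1,\ b_j\le t\},\qquad\cK_t'=\cK_t\oplus L^2([0,t],d\mathfrak c).
\]
These families are nests in $\cK_T$ and $\cK'_T$, both strictly increasing in $t\in\mathfrak C$. For $r<t$ in $\mathfrak C$, the spaces $\cK_t\ominus\cK_r$ and $\cK'_t\ominus\cK'_r$ both have dimension one if $(r,t)$ is a complementary interval. Otherwise both have infinite dimension. Lemma \ref{davidson} gives an invertible $Y:\cK_T\to\cK'_T$ with $Y\cK_t=\cK_t'$.

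Let $\psi=(0,1)\in\cK'_T$, where $1$ is the constant function. Define a positive invertible operator $Z$ on $\mathfrak h=\mathbb Ce_0\oplus\cK_T$ by
\[
\langle z,Zz\rangle=\gamma^{-1}\big(|z_0-\langle\psi,Yz'\rangle|^2+\|Yz'\|^2\big),\qquad z=z_0e_0+z',
\]
where $\gamma>0$ is so large that $Z\le1$. For $z\in\mathbb Ce_0\oplus\cK_t$, the variables $z_0-\langle\psi,Yz'\rangle\in\mathbb C$ and $Yz'\in\cK'_t$ can be chosen independently. The projection of $\psi$ onto $\cK_t'$ has squared norm $\mathfrak c(t)$. Hence
\begin{equation}\label{cantor}
\sup_{z\in\mathbb Ce_0\oplus\cK_t}\big\{2\re z_0-\langle z,Zz\rangle\big\}=\gamma(1+\mathfrak c(t)),\qquad t\in\mathfrak C.
\end{equation}

Put $\sigma_0=1$ and $\sigma_j=(W(b_j)-W(a_j))/\sqrt{b_j-a_j}$ for $j\ge1$. These are self-adjoint unitaries, and so is the operator $U\in\cN\bar\otimes\Cl_T$ given by $U(e_j\otimes y)=e_j\otimes\sigma_jy$. Define
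\[
G:=U(Z^{-1}\otimes1)U-1\ge0,\qquad\eta:=e_0\otimes1,
\]
and take $A=B=C=M=S=0$ and $D=R=1$. This problem satisfies \eqref{standard}.

\textbf{Step 4. Its value function.} Here $x(T)=\eta+\int_t^TdW\,u$. By the It\^o--Clifford isometry and representation theorem \cite{BSW}, the map $u\mapsto\int_t^TdW\,u$ is unitary from the space of controls onto $\cH_T\ominus\cH_t$. Therefore
\begin{align*}
1+V(t,\eta)&=\min\big\{\langle x,(1+G)x\rangle;\ x\in\eta+(\cH_T\ominus\cH_t)\big\}\\
&=\sup_{y\in\cH_t}\big\{2\re\langle\eta,y\rangle-\langle Uy,(Z\otimes1)Uy\rangle\big\}.
\end{align*}
The second equality is Lagrange duality; the supremum is attained at $y=(1+G)x$, where $x$ is the minimizer.

Let $t\in\mathfrak C$ and $y=\sum_je_j\otimes y_j\in\cH_t$. Write $Uy=z+z^\perp$, where $z^\perp$ collects the indices $j\ge1$ with $a_j\ge t$. For these indices $E_t(\sigma_jy_j)=0$, so $z^\perp\perp\cH_t$. The part $z$ ranges over all of $(\mathbb Ce_0\oplus\cK_t)\otimes L^2(\Cl_t)$, and $\langle\eta,y\rangle=\langle\eta,z\rangle$. The positive operator $Z\otimes1$ is reduced by $\cH_t$ and by $\mathfrak h\otimes1$. So the supremum may be restricted to $z^\perp=0$ and $z\in(\mathbb Ce_0\oplus\cK_t)\otimes1$. By \eqref{cantor},
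\[
V(t,\eta)=\gamma-1+\gamma\,\mathfrak c(t),\qquad t\in\mathfrak C.
\]
The minimum formula shows that $V(\cdot,\eta)$ is nondecreasing, so this identity holds on all of $[0,T]$. The constant process $\eta$ is the state of the control $u=0$. Hence (c) fails, and the theorem is proved.
\end{proof}

\section{Appendix}

In \cite{WWZ} the state space is $L^2(\Cl_T)$ and the noise is written on the right:
\begin{equation}\label{right}
dx=(Ax+Bu)\,dt+(Cx+Du)\,dW.
\end{equation}
Since $g\,dW=dW\,\Upsilon g$ for adapted $g$, this is \eqref{state} with $\Upsilon C$ and $\Upsilon D$ in place of $C$ and $D$. The parity operator can be absorbed into the algebra.

\begin{prop}
Consider \eqref{right} and \eqref{cost} with adapted controls in $L^2(\Cl_T)$. Suppose that every coefficient and weight has the form $a+b\Upsilon$, where $a,b$ are bounded adapted processes in the Clifford algebra (elements of $\Cl_T$ in the case of $G$). If the problem is uniformly convex, then it is closed-loop solvable in the sense of Definition \ref{feedback}.
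\end{prop}
\begin{proof}
Adjoin a Clifford generator $\upsilon$, that is, a self-adjoint unitary anticommuting with $W$. Put $\cM_t=\Cl_t+\Cl_t\upsilon$ and $e=(1+\upsilon)/2\in\cM_0$. Then (H1) and (H2) hold, with $\Gamma$ the parity automorphism of $\cM$. The map $x\mapsto\sqrt2\,xe$ is unitary from $L^2(\Cl_t)$ onto $L^2(\cM_t)e$. Since $\upsilon xe=(\Upsilon x)e$, it carries $a+b\Upsilon$ to left multiplication by $a+b\upsilon$. After replacing the lifts of $M,R,G$ by their real parts, we see that the given problem is the restriction to $L^2(\cM)e$ of a problem \eqref{state}--\eqref{cost}.

The cost of the latter problem splits over $L^2(\cM)e\oplus L^2(\cM)(1-e)$. For $s>0$, right multiplication by the unitary $W(s)/\sqrt s$ maps $\cU[s,T](1-e)$ onto $\cU[s,T]e$. It preserves the norm and the cost $\cJ(s,0;\cdot)$. Letting $s\downarrow0$, we get \eqref{UC} on both summands. Now apply Theorem \ref{main} and restrict to $L^2(\cM)e$, as in Step 1 of the proof of Theorem \ref{dichotomy}.
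\end{proof}

\begin{rem}
Some restriction on the data of \eqref{right} is necessary. For $t_0>0$, multiplication identifies $L^2(\Cl_{[t_0,T]})\otimes L^2(\Cl_{t_0})$ with $L^2(\Cl_T)$, where $\Cl_{[t_0,T]}$ is generated by the increments after $t_0$. Apply Theorem \ref{dichotomy} on $[t_0,T]$ with $\cN=\mathcal L(L^2(\Cl_{t_0}))$. It gives a bounded operator $G\ge0$ on $L^2(\Cl_T)$ for which the system $dx=(\Upsilon u)\,dW$, with $R=1$ and $M=S=0$, has no admissible feedback that is optimal from all initial times.
\end{rem}

\begin{rem}
The Riccati equation of \cite{WWZ} has no martingale term and has $P$ in place of $\Gamma(P)$. It is the form that \eqref{Ric} takes, for $S=0$, when $P$ has values in the initial algebra $\cN$. Lemma 2.4 of \cite{WWZ} asserts that the optimal states reached at time $t$ from $L^2(\Cl_{t_0})$ are dense in $L^2(\Cl_t)$. This cannot hold as stated, since for $A=B=C=D=0$ these states form $L^2(\Cl_{t_0})$. In our setting Theorem \ref{main}(iii) gives a substitute: the right module $X(t,s)\cM_t$ is dense in $L^2(\cM_t)$. No result of \cite{WWZ} is used above.
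\end{rem}

\begin{thebibliography}{99}
\small
\bibitem{AB} L. Accardi and A. Boukas, Quadratic control of quantum processes, Russ. J. Math. Phys. 9 (2002); arXiv:1308.1699.
\bibitem{Arv} W. Arveson, Analyticity in operator algebras, Amer. J. Math. 89 (1967), 578--642.
\bibitem{BSW} C. Barnett, R. F. Streater and I. F. Wilde, The It\^o--Clifford integral, J. Funct. Anal. 48 (1982), 172--212.
\bibitem{Bis} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, SIAM J. Control Optim. 14 (1976), 419--444.
\bibitem{BKS} M. Bo\.zejko, B. K\"ummerer and R. Speicher, $q$-Gaussian processes: non-commutative and classical aspects, Comm. Math. Phys. 185 (1997), 129--154.
\bibitem{Dav} K. R. Davidson, Similarity and compact perturbations of nest algebras, J. Reine Angew. Math. 348 (1984), 72--87.
\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: A stochastic value-flow approach, arXiv:2605.13204.
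\bibitem{DM} C. Donati-Martin, Stochastic integration with respect to $q$ Brownian motion, Probab. Theory Related Fields 125 (2003), 77--95.
\bibitem{GJNP} W. Gangbo, D. Jekel, K. Nam and A. Z. Palmer, Viscosity solutions in non-commutative variables, arXiv:2502.17329.
\bibitem{GT} G. Guatteri and G. Tessitore, Well posedness of operator valued backward stochastic Riccati equations in infinite dimensional spaces, SIAM J. Control Optim. 52 (2014); arXiv:1404.6543.
\bibitem{KT} M. Kohlmann and S. Tang, Multidimensional backward stochastic Riccati equations and applications, SIAM J. Control Optim. 41 (2003), 1696--1721.
\bibitem{Lar} D. R. Larson, Nest algebras and similarity transformations, Ann. of Math. 121 (1985), 409--427.
\bibitem{LWZ} Q. L\"u, T. Wang and X. Zhang, Characterization of optimal feedback for stochastic linear quadratic control problems, Probab. Uncertain. Quant. Risk 2 (2017).
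\bibitem{LZ} Q. L\"u and X. Zhang, Optimal feedback for stochastic linear quadratic control and backward stochastic Riccati equations in infinite dimensions, Mem. Amer. Math. Soc. 294 (2024).
\bibitem{Mei} T. Mei, Notes on matrix valued paraproducts, Indiana Univ. Math. J. 55 (2006), 747--760.
\bibitem{PX} G. Pisier and Q. Xu, Non-commutative martingale inequalities, Comm. Math. Phys. 189 (1997), 667--698.
\bibitem{RX} \'E. Ricard and Q. Xu, A noncommutative martingale convexity inequality, Ann. Probab. 44 (2016), 867--882.
\bibitem{SW} G. Schl\"uchtermann and M. Wibmer, Pontryagin maximum principle in free probability theory, arXiv:2606.21778.
\bibitem{SXY} J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: Closed-loop representation of open-loop optimal controls, Ann. Appl. Probab. 31 (2021), 460--499.
\bibitem{T03} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, SIAM J. Control Optim. 42 (2003), 53--75.
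\bibitem{T15} S. Tang, Dynamic programming for general linear quadratic optimal stochastic control with random coefficients, SIAM J. Control Optim. 53 (2015), 1082--1106.
\bibitem{WW} P. Wang and S. Wang, Optimal control of quantum system in fermion fields: Pontryagin-type maximum principle (I), arXiv:2406.08153; part (II), arXiv:2409.01684.
\bibitem{WWZ} P. Wang, S. Wang and S. Zhao, Quantum stochastic linear quadratic control theory: Closed-loop solvability, arXiv:2502.19666.
\end{thebibliography}
\end{document}
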